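# How much likelihood does edge privacy cost in the beta model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual way to fit the beta model under edge differential privacy is to add Laplace noise to the degrees and repair the result. We ask how much log-likelihood a private fit must lose on the worst graph with $n$ nodes, with no bound on the parameters. For a fixed privacy parameter $\epsilon\le 1$, the best post-processing of the Laplace-noised degree partition loses $\Theta(n^{5/4})$. We give a private algorithm, which looks at edges as well as degrees, that loses $O(n(\log\log n)^2)$. We also prove that every private algorithm loses $\Omega(n\sqrt{\log\log n})$. Both lower bounds hold even among graphs whose maximum likelihood estimate exists. For labelled graphs and $1/n\le\epsilon\le(\log n)^{-3}$, the optimal loss is $\Theta(n/\epsilon)$.

## 1 Introduction

A data holder who cannot publish a network can instead publish a fitted model, from which analysts draw synthetic graphs. Karwa and Slavković [12] proposed a private release suited to the beta model. They add Laplace noise to the sorted degrees, apply isotonic regression, and move to a nearby graphical sequence. They also observed that a small $L_1$ error in the degrees does not ensure a usable fit, because the maximum likelihood estimate (MLE) can cease to exist.

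In this paper we determine how far that approach can be improved, and how much can be gained by leaving it. We score a released parameter by its *deficit*, the amount by which its log-likelihood falls short of the supremum. The deficit is finite for every graph. When the MLE exists, it equals the Kullback–Leibler divergence between the nonprivate and the private distributions of synthetic graphs.

The difficult graphs lie near many facets of the polytope of degree sequences. Their fit depends on partial sums of the sorted degrees, in which independent noise accumulates. For fixed $\epsilon\le1$, this forces a deficit of order $n^{5/4}$ however the noisy degrees are repaired (Theorem 3). Measuring the distances to the facets directly reduces the deficit to $O(n(\log\log n)^2)$ (Theorem 1). A power of $\log\log n$ is unavoidable (Theorem 2), although we do not determine its exponent.

Sections 2 and 3 give background. Section 4 presents the algorithm and Section 5 the lower bounds. The proofs follow the references.

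## 2 Previous Work

Hay et al. [11] combined Laplace noise with isotonic regression, and [12] added graphicality. Optimal $L_1$ error for sorted counts has since been studied under the name of anonymized histograms [14, 18]. Those results do not concern the fitted model.

In [13], Karwa and Slavković prove consistency and asymptotic normality of an estimator based on noisy labelled degrees. Chang et al. [6] obtain estimates from perturbed edges. The closest work to ours is that of Mandal and Nandy [15]. They find minimax rates for private parameter estimation, up to logarithmic factors, assuming $\|\beta\|_\infty\le M$ for a constant $M$. All these guarantees restrict the size of the parameters. We know of no earlier near-optimal bounds on the deficit that hold over all graphs.

Existence of the MLE is characterized in [13, 16]. The idea of controlling its size through slack in the Erdős–Gallai inequalities appears, for dense graphs, in [3, 7]. Straszak and Vishnoi [17] prove general polynomial bounds for maximum entropy distributions near the boundary. Our Lemmas 1 and 2 give sharper bounds for the beta model.

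We use the binary tree mechanism for partial sums [5, 8]. Polylogarithmic worst-case error is necessary for that problem [1, 10], so we instead seek an error that depends on the true count and holds at most positions. Count-dependent error is known to help for subtree counts [2, 9]. Our Proposition 2 concerns sums along paths. The lower bounds use the methods of Le Cam and Assouad.

## 3 Preliminaries

Throughout, $n$ exceeds an absolute constant, $1/n\le\epsilon\le1$, and $\Lambda=\log\log n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Differential privacy

**Definition 1.** A randomized algorithm $\mathcal A$ on simple graphs with nodes $1,\dots,n$ is *$\epsilon$-private* if $P(\mathcal A(G)\in S)\le e^\epsilon P(\mathcal A(G')\in S)$ for all events $S$ and all $G,G'$ differing in one edge.

Adding independent Laplace noise of scale $\Delta/\epsilon$ to a vector of $L_1$ sensitivity $\Delta$ is $\epsilon$-private. Privacy parameters add under adaptive composition and are preserved by post-processing. The degree sequence $d$ and its nonincreasing rearrangement $\bar d$, the *degree partition*, both have sensitivity 2.

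### 3.2 The beta model

For $\beta\in\mathbb R^n$, edges appear independently with probabilities $p_{ij}(\beta)=1/(1+e^{-\beta_i-\beta_j})$. Let $\mu(\beta)$ be the vector of expected degrees.

**Definition 2.** The negative log-likelihood, its infimum, and the *deficit* are
$$L_x(\beta)=\sum_{i<j}\log(1+e^{\beta_i+\beta_j})-\langle x,\beta\rangle,\qquad H(x)=\inf_\beta L_x(\beta),\qquad D(x,\beta)=L_x(\beta)-H(x).$$

Let $\mathcal P$ be the convex hull of the degree sequences. It consists of the row sums of symmetric $[0,1]$-valued matrices $p$ with zero diagonal. If $p$ has row sums $x$, then
$$L_x(\beta)=\mathrm{Ent}(p)+\mathrm{KL}(p\,\|\,p(\beta)),\tag{1}$$
where the entropy and divergence are those of independent edges. By the theory of exponential families, each $x$ in the interior of $\mathcal P$ has a unique MLE $\beta$, with $\mu(\beta)=x$ and $\nabla H(x)=-\beta$.

Let $\mathcal M$ be the cone of nonincreasing vectors. By the rearrangement inequality, $D(\bar d,\bar\beta)\le D(d,\beta)$. Thus an upper bound for degree sequences implies one for degree partitions.

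### 3.3 Cuts and slack

**Definition 3.** A *cut* is a vector $u\in\mathcal M\cap\{1,0,-1\}^n$. If it has $k$ entries $1$ and $l$ entries $-1$, its *size* is $|u|=k+l$ and its *slack* at $x$ is
$$\sigma_x(u)=k(n-1-l)-\langle x,u\rangle .$$
We call $x$ *admissible* if all its slacks are nonnegative.

The MLE of a degree partition exists if all nonzero cuts have positive slack [13, Theorem 1]. If $p$ has row sums $x$, then
$$\sigma_x(u)=\sum_{i<j}\big[(1-p_{ij})(u_i+u_j)_++p_{ij}(u_i+u_j)_-\big],\tag{2}$$
so every $x\in\mathcal P$ is admissible.

For admissible $x$ and $\lambda>0$, let $\beta(x,\lambda)$ be a minimizer of $L_x(\beta)+\lambda\|\beta\|_\infty$ over $\mathcal M$. This is a convex program, and Lemma 2 shows that a minimizer exists.

## 4 Releasing a fit with small deficit

**Theorem 1.** There is an $\epsilon$-private algorithm whose output $\tilde\beta$ satisfies, for every graph,
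$$\mathbb E\,D(d,\tilde\beta)\le Cn(\log\log n)^2/\epsilon .$$
If $\epsilon\le(\log n)^{-3}$, the bound improves to $Cn/\epsilon$.

The algorithm rests on two results. The first shows that accurate partial sums give a good fit.

**Proposition 1.** Given $y\in\mathbb R^n$, let $x$ be an admissible vector minimizing $\max_u|\langle x-y,u\rangle|$, the maximum being over cuts. Let $d\in\mathcal P$ and $\eta=\max_k|\sum_{i\le k}(y_i-d_i)|$. Then
$$L_d(\beta(x,\lambda))\le\inf_{\mathcal M}L_d+Cn\big(\sqrt\lambda+\eta/\sqrt\lambda\big).$$

With the binary tree mechanism, this suffices when $\epsilon\le(\log n)^{-3}$. For larger $\epsilon$ we use the second result.

**Proposition 2.** Consider multisets of at most $n^2$ intervals of $\{1,\dots,n\}$, two multisets being neighbors if they differ by at most two insertions or deletions. Let $s_m$ count the intervals containing $m$. There is an $\epsilon$-private estimate $\hat s$ such that, for $a\ge C\Lambda^2/\sqrt\epsilon$,
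$$\sum_{m=1}^n\mathbb E\big(|\hat s_m-s_m|-a\sqrt{s_m}-a^2\big)_+\le \frac{Cn}{\epsilon\log n}.$$

Slacks are counts of this kind. Let $v^1,\dots,v^n$ be cuts obtained from $0$ by making one coordinate nonzero at a time. Consider a pair whose nodes become nonzero at times $m_1<m_2$. In one of its two states, edge or non-edge, the pair contributes nothing to $m\mapsto\sigma_d(v^m)$ in (2). In the other it contributes $1_{[m_1,m_2)}$ or $1_{[m_1,n]}+1_{[m_2,n]}$. So Proposition 2 applies to any public chain of this form.

**Algorithm 1** (for $\epsilon>(\log n)^{-3}$). Let $a=C_0\Lambda^2/\epsilon$, where $C_0$ and $C_1$ are large absolute constants.

1. Release $z=d+Z$, with independent Laplace noise of scale $6/\epsilon$. Relabel the nodes so that $z\in\mathcal M$.
2. Put $\zeta_i=z_i-i+1$. Let $v^m$ equal $\operatorname{sign}\zeta_i$ on the $m$ coordinates with largest $|\zeta_i|$, and $0$ elsewhere. Break ties by index and take $\operatorname{sign}0=1$.
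3. Release estimates $\hat s_m$ of $s_m=\sigma_d(v^m)$ by Proposition 2, with budget $\epsilon/3$.
4. Release $z'=d+Z'$, with fresh noise of scale $6/\epsilon$. For each cut $u$ of size $m\ge1$, put $\hat\sigma(u)=\hat s_m+\sigma_{z'}(u)-\sigma_{z'}(v^m)$.
5. By linear programming, minimize $\sum_m\varphi_m$ over admissible $x$ and $\varphi\ge0$, subject to
$$|\sigma_x(u)-\hat\sigma(u)|\le C_1\big(a\sqrt{\hat\sigma(u)_+}+a^2\big)+\varphi_{|u|}\quad\text{for all cuts }u\ne0.$$
6. Return $\beta(x,a^2)$, in the original labelling.

Only steps 1, 3 and 4 read the graph, so the algorithm is $\epsilon$-private. Synthetic graphs can be drawn from its output at no further cost in privacy.

## 5 Lower bounds

The first bound applies to every private algorithm.

**Theorem 2.** Let $\tilde\beta$ be the output of an $\epsilon$-private algorithm.

(a) For some graph with $d=\bar d$ whose MLE exists, $\mathbb E\,D(d,\tilde\beta)\ge cn\sqrt{(\log\log n)/\epsilon}$.

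(b) For some graph, $\mathbb E\,D(d,\tilde\beta)\ge cn/\epsilon$.

The next result gives the exact order of what can be recovered from a noisy degree partition.

**Theorem 3.** Let $z=\bar d+Z$, with independent Laplace noise of scale $2/\epsilon$. Then
$$c\,\frac{n^{5/4}}{\sqrt\epsilon}\le\inf_{\tilde\beta}\max_G\mathbb E\,D(\bar d,\tilde\beta(z))\le C\,\frac{n^{5/4}}{\sqrt\epsilon},$$
where the infimum is over all randomized functions of $z$. The lower bound holds among graphs with $d=\bar d$ whose MLE exists. It also holds for discrete Laplace noise.

**Remark.** Since the hard graphs have $d=\bar d$, the lower bound covers the labelled release of [13] as well as the releases of [11, 12]. No choice of projection, tie-breaking rule or regularizer avoids it.

## 6 Conclusion and Future Work

For fixed $\epsilon\le 1$, the optimal worst-case deficit is $n(\log\log n)^{\Theta(1)}$. Post-processing Laplace-noised degrees loses a further factor of at least $n^{1/4-o(1)}$. The exponent of $\log\log n$ lies between $1/2$ and $2$, and we have not closed this gap.

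Algorithm 1 uses more than the sufficient statistic. With only $\bar d$, the binary tree mechanism and Proposition 1 give a deficit of $O(n(\log n)^{3/2}/\sqrt\epsilon)$ for the partition. We do not know whether the degrees alone allow a doubly logarithmic factor.

## A Stability of the fit

For $\beta\in\mathcal M$ and $t>0$, let $u^t$ be the cut with $u^t_i=\operatorname{sign}(\beta_i)1\{|\beta_i|>t\}$. Then $\beta=\int_0^\infty u^t\,dt$ and $(\beta_i+\beta_j)_+=\int_0^\infty(u_i^t+u_j^t)_+\,dt$. Hence
$$L_x(\beta)\ge\int_0^\infty\sigma_x(u^t)\,dt,\qquad L_x(\beta)-L_y(\beta)=\int_0^\infty(\sigma_x-\sigma_y)(u^t)\,dt.\tag{3}$$
Put $A(t)=\sum_ie^{-|\beta_i-t|}$, so that $\int_{\mathbb R}A=2n$.

**Lemma 1.** For $\beta\in\mathcal M$ and $t>0$, we have $\sigma_{\mu(\beta)}(u^t)\le2A(t)A(-t)$.

*Proof.* Apply (2) to $p(\beta)$. Its first part is the sum of $1-p_{ij}$ over ordered pairs $i\neq j$ with $\beta_i>t$ and $\beta_j\ge-t$. Since $1-p_{ij}\le e^{-(\beta_i-t)}e^{-(\beta_j+t)}$, this is at most $A(t)A(-t)$. The second part is symmetric. ∎

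**Lemma 2.** Let $x$ be admissible and $\lambda>0$. Then $\beta=\beta(x,\lambda)$ exists, and:

(a) $\int_0^{\|\beta\|_\infty}\sqrt{\sigma_x(u^t)+\lambda}\,dt\le\sqrt2\,n$. In particular, $\|\beta\|_\infty\le n\sqrt{2/\lambda}$.

(b) If $\lambda\ge1$ and $m\ge1$, the set $\{t:|u^t|=m\}$ has length at most $\log(2n^2)$.

(c) $L_x(\beta)+\lambda\|\beta\|_\infty\le\inf_{\mathcal M}L_x+3n\sqrt\lambda$.

*Proof.* By (3), $L_x\ge0$ on $\mathcal M$, so the penalized minimum is attained. Let $t\in(0,\|\beta\|_\infty)$ differ from every $|\beta_i|$. For small $\theta$ of either sign, $\beta+\theta u^t$ lies in $\mathcal M$ and has norm $\|\beta\|_\infty+\theta$. Differentiating gives $\langle\mu(\beta)-x,u^t\rangle+\lambda=0$. Thus
$$\sigma_x(u^t)+\lambda=\sigma_{\mu(\beta)}(u^t)\le2A(t)A(-t)\le\tfrac12\big(A(t)+A(-t)\big)^2 .$$
Taking square roots and integrating proves (a).

The set in (b) is an interval whose interior contains no $|\beta_i|$. If its length is $g>0$, then $A(\pm t)\le ne^{-g/2}$ at its midpoint. Hence $1\le2n^2e^{-g}$.

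For (c), let $F(\lambda)$ be the penalized minimum. By (a), $F(\lambda_2)-F(\lambda_1)\le(\lambda_2-\lambda_1)n\sqrt{2/\lambda_1}$ for $\lambda_1<\lambda_2$. Integrating gives $F(\lambda)-F(0+)\le2\sqrt2\,n\sqrt\lambda$, and $F(0+)=\inf_{\mathcal M}L_x$. ∎

Now let $x$ and $d$ be admissible. Let $u^t$ and $w^t$ be the cuts of $\beta(x,\lambda)$ and $\beta(d,\lambda)$. Compare these two vectors in the penalized objective for $x$, and apply (3) and Lemma 2(c). This gives
$$L_d(\beta(x,\lambda))\le\inf_{\mathcal M}L_d+3n\sqrt\lambda+\int_0^\infty|\sigma_x-\sigma_d|(u^t)\,dt+\int_0^\infty|\sigma_x-\sigma_d|(w^t)\,dt.\tag{4}$$

**Proof of Proposition 1.** Every cut has $|\langle d-y,u\rangle|\le3\eta$, so $|\sigma_x-\sigma_d|\le6\eta$. By Lemma 2(a), both integrands in (4) vanish for $t>n\sqrt{2/\lambda}$. ∎

The next lemma bounds the cost of ordering the nodes by noisy degrees.

**Lemma 3.** If $d\in\mathcal P$ and $z\in\mathcal M$, then $\inf_{\mathcal M}L_d\le H(d)+8\sqrt n\,\|d-z\|_2+2n$.

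*Proof.* First suppose that $d$ is interior. Let $y$ be its Euclidean projection onto $\mathcal M$, and put $\rho=\|d-y\|_2\le\|d-z\|_2$. The vector $y$ is obtained by averaging $d$ over the level sets of $y$ [4]. In particular, it is an average of permutations of $d$. Therefore $y$ is interior, and $e_k=\sum_{i\le k}(\bar d_i-y_i)\ge0$, with $e_0=e_n=0$.

For any $\beta$, the difference $\mu_i-\mu_j$ has the sign of $\beta_i-\beta_j$. So the MLE of $y$ lies in $\mathcal M$ and is constant on the level sets of $y$. The functions $L_d$ and $L_y$ agree at this MLE, whence $\inf_{\mathcal M}L_d\le H(y)$.

For $0<\kappa\le1$, let $\beta\in\mathcal M$ be the MLE of $x=(1-\kappa)\bar d+\kappa y$. For $t\in\mathbb R$, put $e(t)=e_k$, where $k=\#\{i:\beta_i>t\}$. Summation by parts gives
$$\frac{d}{d\kappa}H(x)=\langle\bar d-y,\beta\rangle=\int_{\mathbb R}e(t)\,dt .$$
For almost every $t>0$ we have $\sigma_x(u^t)=\sigma_{\bar d}(u^t)+\kappa(e(t)+e(-t))$. By Lemma 1, $\kappa e(t)\le2A(t)A(-t)$ almost everywhere on $\mathbb R$. The Cauchy–Schwarz inequality now gives
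$$\int e\le\Big(\frac{4n}{\kappa}\int e(t)A(-t)\,dt\Big)^{1/2}.$$

The logistic function has derivative at least $e^{-|s|}/4$ at $s$. Apply this to $x_k-x_{k+1}=\sum_{j\ne k,k+1}(p_{kj}-p_{k+1,j})$, and treat the terms $j=k,k+1$ of $A$ separately. We obtain
$$\int_{\beta_{k+1}}^{\beta_k}A(-t)\,dt\le4(x_k-x_{k+1})+\int_{2\beta_{k+1}}^{2\beta_k}e^{-|s|}\,ds .$$
By rearrangement, $\max_ke_k\le\sqrt n\|\bar d-y\|_2\le\sqrt n\rho$, and
$$\sum_ke_k(x_k-x_{k+1})=\langle\bar d-y,x\rangle\le\langle\bar d-y,\bar d\rangle\le\|d\|_2^2-\langle y,d\rangle=\rho^2 .$$
Thus $\int e(t)A(-t)\,dt\le4\rho^2+2\sqrt n\rho\le(2\rho+\sqrt n/2)^2$. Integrating over $\kappa$ gives $H(y)-H(d)\le8\sqrt n\rho+2n$.

For $d$ on the boundary, apply this to $d^\theta=(1-\theta)d+\theta\frac{n-1}2\mathbf 1$ and let $\theta\downarrow0$. We have $L_{d^\theta}\ge(1-\theta)L_d$ by (1). Also $\limsup H(d^\theta)\le H(d)$, because $H$ is an infimum of continuous functions. ∎

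## B Proof of Theorem 1

### B.1 Proof of Proposition 2

Let $h=\lceil\log_2n\rceil$, $N=2^h$ and $q=\lceil10\log_2h\rceil$. Each interval splits into maximal dyadic *pieces*, at most two of each length. We make two passes, each with budget $\epsilon/2$, and clip the final estimates to $[0,n^2]$.

*First pass.* For each dyadic interval, release the number of pieces equal to it, with Laplace noise of scale $8(h+1)/\epsilon$. Summing over the dyadic intervals containing $m$ estimates $s_m$. With probability at least $1-n^{-4}$, all these errors are at most $\Delta=Ch^3/\epsilon$. By clipping, the complementary event is negligible.

Accept every estimate that is at least $2\epsilon\Delta^2$. At such a point $s_m\ge\epsilon\Delta^2$, so the error is at most $\sqrt{s_m/\epsilon}\le a\sqrt{s_m}$. Delete these points, renumber the others consecutively, and pad to length $N$ with points lying in no interval. Intervals remain intervals, and now every $s_m\le Ch^6/\epsilon$.

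*Second pass.* Split each new interval $J$ into pieces, and keep those of length at least $2^{-q}|J|$. At most $2(q+1)$ are kept, and the others have total length at most $4\cdot2^{-q}|J|$. Let $c_I$ count the kept pieces equal to $I$, and put $s'_m=\sum_{I\ni m}c_I\le s_m$. Then
$$\sum_m(s_m-s'_m)\le4\cdot2^{-q}\sum_ms_m\le CN/(\epsilon h).$$

Release $c_I+Z_I$, with Laplace noise of scale $b=8(q+1)/\epsilon$. Put $\tau=2bq$ and
$$X_I=(c_I+Z_I)1\{|c_I+Z_I|>\tau\},\qquad R_I=c_I+Z_I-X_I,\qquad Y_I=X_I-c_I .$$
Regard $m$ as uniform on $\{1,\dots,N\}$. A subscript $j$ denotes the value on the dyadic interval of length $2^{h-j}$ containing $m$. Let $E_j$ denote averaging over that interval. Our estimate keeps the large entries and restores the local mean of the others:
$$\hat s=\sum_{j=0}^hX_j+\sum_{j=q}^hE_{j-q}R_j .$$
Since $R=Z-Y$,
$$\hat s-s'=\sum_{j<q}Y_j+M+\sum_{j\ge q}E_{j-q}Z_j,\qquad M=\sum_{j\ge q}(Y_j-E_{j-q}Y_j).$$

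We may discard terms whose expected absolute value is $O(1/(\epsilon h))$. The last sum is such a term, since each summand averages $2^q$ independent noises. Next, $|Y_I|\le\tau+|Z_I|$ and
$$\mathbb E\big[(\tau+|Z_I|)1\{|Z_I|>\tau/2\}\big]\le2\tau e^{-q}.$$
So we may replace $Y_I$ by $0$ whenever $|Z_I|>\tau/2$. After this replacement, $|Y_I|\le\min(c_I,2\tau)$, whether or not the entry passed the threshold. Hence $|\sum_{j<q}Y_j|\le2q\tau$, and
$$V:=\sum_{j\ge q}Y_j^2\le\min(2\tau s,\,4\tau^2h).$$

It remains to bound $M$. Fix the noise and let $|\theta|\le1/(4\tau)$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$E_{j-q}\exp\big(\theta(Y_j-E_{j-q}Y_j)-\theta^2Y_j^2\big)\le1 .$$
The product of these exponentials over one residue class of $j$ modulo $q$ therefore has mean at most 1. Hölder's inequality over the $q$ classes gives $E_0\exp((\theta M-\theta^2V)/q)\le1$. So $\theta M\le\theta^2V+q^2$ except with probability $e^{-q}$.

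Apply this with $\theta=\pm2^{-i}/(4\tau)$ for $0\le i\le q$, and choose the best value. Outside an event of probability $2(q+1)e^{-q}$,
$$|M|\le3q\sqrt V+8\tau q^2\le3q\sqrt{2\tau s}+8\tau q^2 .$$
On that event $|M|\le4\tau h$, which contributes $O(1/(\epsilon h))$. Finally, $\tau q^2=O(\Lambda^4/\epsilon)$, and the proposition follows. ∎

### B.2 Analysis of the algorithm

*The case $\epsilon\le(\log n)^{-3}$.* Perform step 1 of Algorithm 1. Then release all dyadic sums of the relabelled degrees, with Laplace noise of scale $C\log n/\epsilon$. This estimates all partial sums, with expected maximum error $O((\log n)^3/\epsilon)=O(\epsilon^{-2})$. Let $y$ have these estimates as its partial sums, and apply Proposition 1 with $\lambda=\epsilon^{-2}$. Since $\mathbb E\|Z\|_2\le C\sqrt n/\epsilon$, Lemma 3 gives an expected deficit of $O(n/\epsilon)$.

*The case $\epsilon>(\log n)^{-3}$.* Run Algorithm 1. Consecutive $\zeta_i$ decrease by at least 1, so each $v^m$ is a cut. Moreover, an interval of length $2t$ contains at most $4t+2$ of the numbers $|\zeta_i|$, counted with multiplicity.

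We first compare an arbitrary cut $u$ of size $m$ with $v^m$. Direct calculation gives, for any $x$,
$$\sigma_x(u)=mn-\tfrac12m(m+1)-\sum_iu_i(x_i-i+1).$$
Hence $s_m-\sigma_d(u)=\langle\zeta-Z,u-v^m\rangle$. Let $\theta_m$ be the $m$th largest $|\zeta_i|$, and put
$$\delta_{im}=\big||\zeta_i|-\theta_m\big|,\qquad W=\{i:u_i\ne v_i^m\}.$$
The value $v_i^m$ maximizes $\zeta_iv-\theta_m|v|$ over $v\in\{1,0,-1\}$, with margin at least $\delta_{im}$. Since $|u|=|v^m|$,
$$s_m-\sigma_d(u)\le\sum_{i\in W}(2|Z_i|-\delta_{im})\le2a|W|-\tfrac12\sum_{i\in W}\delta_{im}+g_m,$$
where $g_m=\sum_i1\{|Z_i|>a\}(2|Z_i|-\delta_{im}/2)_+$.

The spacing of the $|\zeta_i|$ gives $\sum_{i\in W}\delta_{im}\ge(|W|^2-3|W|)/8$. Therefore
$$s_m+|W|^2/32\le\sigma_d(u)+Ca^2+g_m.\tag{5}$$
The same spacing shows that node $i$ contributes to at most $16|Z_i|+2$ of the $g_m$. Since $\epsilon a=C_0\Lambda^2$ and $\epsilon>(\log n)^{-3}$,
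$$\mathbb E\sum_mg_m\le Cna^2e^{-\epsilon a/6}\le n/\log n .$$

Next we bound the fresh noise. Up to sign, $u-v^m$ is the sum of the indicators of two intervals of a common length $r\le|W|$. Each starts at one of the two boundaries of $v^m$. Given $z$, there are thus four random walks $S_r$ of fresh noise to consider. Let $g'_m$ be the sum over these walks of $\sup_r(|S_r|-ar)_+$. Then
$$|\langle Z',u-v^m\rangle|\le2a|W|+g'_m .$$
Because $\mathbb Ee^{\epsilon Z'_i/12}=4/3$,
$$\mathbb Eg'_m\le\frac C\epsilon\sum_{r\ge1}(4/3)^re^{-\epsilon ar/12}\le\frac1{\log n}.$$

Now $\hat\sigma(u)-\sigma_d(u)=\hat s_m-s_m-\langle Z',u-v^m\rangle$. Let $f_m$ be the sum of $g_m$, $g'_m$ and the $m$th positive part in Proposition 2. By (5), simultaneously for all nonzero cuts,
$$|\hat\sigma(u)-\sigma_d(u)|\le C\big(a\sqrt{\sigma_d(u)}+a^2+f_{|u|}\big),\qquad\mathbb E\sum_mf_m\le\frac{Cn}{\epsilon\log n}.\tag{6}$$

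In a bound of this form, the quantity under the root may be replaced by the positive part of the other quantity, at the cost of increasing $C$. This follows from $\sqrt{s_+}\le\sqrt{s'_+}+\sqrt{|s-s'|}$ and the AM–GM inequality. So $(d,C_1f)$ is feasible in step 5, and $\sum\varphi_m\le C_1\sum f_m$. The same observation gives
$$|\sigma_x-\sigma_d|(u)\le C\Big(a\sqrt{\min(\sigma_x(u),\sigma_d(u))+a^2}+f_{|u|}+\varphi_{|u|}\Big).$$

By Lemma 2(a) and (b) with $\lambda=a^2$, each integral in (4) is at most $Can+C\log n\sum_mf_m$. Lemma 3 then gives
$$D(d,\tilde\beta)\le C\Big(an+\log n\sum_mf_m+\sqrt n\|Z\|_2\Big).$$
By (6), the expectation is $O(n\Lambda^2/\epsilon)$. ∎

## C Proofs of Theorems 2 and 3

### C.1 A family of hard graphs

Fix a constant $\delta\le1/100$. Let $w$ be an even integer with $w\to\infty$ and $w=o(n)$, and put $B=\delta w^2$. Let $N$ be the even integer with $w\le n-2Nw<5w$. List the nodes in blocks $P_1,\dots,P_N,Q_N,\dots,Q_1$ of size $w$, followed by the remaining *spare* nodes. Write $P=\bigcup P_k$ and $Q=\bigcup Q_k$.

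Let $t\in[0,\infty)^{N-1}$, with $t_0=t_N=0$. Let $r$ sum to zero on each block and satisfy $|r_i|\le\delta w$. Define $x=x(t,r)$ to be zero on the spare nodes, and
$$x_i=\begin{cases}Nw-1+(N-k+\frac12)w-(t_k-t_{k-1})/w+r_i,&i\in P_k,\\[2pt] (k-\frac12)w+(t_k-t_{k-1})/w+r_i,&i\in Q_k.\end{cases}$$

If all $t_k\le B$, then $x$ is the vector of row sums of the following matrix $p$. It equals 1 within $P$, and 0 within $Q$ and at the spare nodes. For $i\in P_k$ and $j\in Q_l$,
$$p_{ij}=\begin{cases}1,&l>k+1,\\ 1-t_k/w^2,&l=k+1,\\ \frac12+(r_i+r_j)/w,&l=k,\\ t_l/w^2,&l=k-1,\\ 0,&l<k-1.\end{cases}$$
If $x$ is also integral, then it is graphical, by integrality of flows applied to $P\times Q$.

The next lemma shows that a good fit reveals $t$.

**Lemma 4.** For each $\beta$ there is a vector $\hat t(\beta)$, not depending on $t$ or $r$, such that whenever $x=x(t,r)\in\mathcal M\cap\mathcal P$,
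$$D(x,\beta)\ge\frac{\|\hat t-t\wedge B\|_2^2}{4B}-C\delta BN-2\log(1/\delta)\sum_k(t_k-B)_+ .$$
Here $C$ does not depend on $\delta$.

*Proof.* Sorting $\beta$ does not increase $D(x,\beta)$, so assume $\beta\in\mathcal M$. Let $p$ be the matrix for $x'=x(t\wedge B,r)$. Let $\hat t_k$ be the smaller of $B$ and the sum of $p_{ij}(\beta)$ over $P_{k+1}\times Q_k$. The divergence between Bernoulli distributions with means $s,s'$ is at least $(\sqrt s-\sqrt{s'})^2$. The triangle inequality on each $P_{k+1}\times Q_k$ then gives
$$\mathrm{KL}(p\|p(\beta))\ge\sum_k\Big(\sqrt{t_k\wedge B}-\sqrt{\hat t_k}\Big)^2\ge\frac{\|\hat t-t\wedge B\|_2^2}{4B}.$$

We construct a competitor $\gamma$. Define $g_k$ by $1/(1+e^{g_k})=(t_k\wedge B)/w^2$, and put $G_k=\sum_{j<k}g_j$. Let $\gamma$ equal $T-G_k$ on $P_k$, $-T+G_k$ on $Q_k$, and $-3T$ on the spare nodes. Let $T\to\infty$. Where $t_k=0$, take $g_k$ finite and let it tend to infinity afterwards.

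In the limit, $p(\gamma)$ agrees with $p$ except on the blocks $P_k\times Q_l$ with $k=l$ or $|k-l|\ge2$. The divergence per pair is $O(\delta^2)$ in the first case. In the second it is at most $(2\delta)^{|k-l|}$, since $e^{-g_j}\le2\delta$. So the limit of $\mathrm{KL}(p\|p(\gamma))$ is at most $CNw^2\delta^2=C\delta BN$.

Finally, for any vector $\alpha$, write $\alpha(S)$ for its mean on $S$. Then
$$L_x(\alpha)-L_{x'}(\alpha)=\sum_k(t_k-B)_+\big[\alpha(P_k)-\alpha(P_{k+1})+\alpha(Q_{k+1})-\alpha(Q_k)\big].$$
For $\alpha=\beta$ the bracket is nonnegative. For $\alpha=\gamma$ and $t_k>B$ it equals $2g_k\le2\log(1/\delta)$. Now use $D(x,\beta)\ge L_x(\beta)-L_x(\gamma)$ and apply (1) to $x'$. ∎

The graphs used below have $P$ as a clique and the spare nodes isolated, so their MLE does not exist. One fixed modification repairs this.

**Lemma 5.** There is a fixed set of edge changes with the following property. Suppose a graph has degrees $d=x(t,r)\in\mathcal M$, with $|t_k-t_{k-1}|\le w^2/4$ for all $k$, and has $P$ as a clique. After the changes, its degrees $d'$ lie in $\mathcal M$ and its MLE exists. Moreover, $d-d'$ is a fixed vector, and $D(d',\beta)\ge D(d,\bar\beta)-Cn\sqrt w$ for all $\beta$.

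*Proof.* For each spare node, take a different edge between $P_1$ and $P_2$, and move its $P_1$ endpoint to that spare node. Spread the losses over $P_1$ as evenly as possible, with the larger losses last. Each node of $P_1$ loses between one and five edges, so $d'\in\mathcal M$.

The vector $d-d'$ has sum zero, positive proper partial sums, and $L_1$ norm at most $10w$. Hence every cut other than $0,\pm\mathbf 1$ gains slack. The cuts $\pm\mathbf 1$ keep their positive slack, so the MLE exists. By (3), $L_{d'}(\beta)\ge L_{d'}(\bar\beta)\ge L_d(\bar\beta)$. Lemma 2(c) with $\lambda=10w$ gives $H(d')\le H(d)+3n\sqrt{10w}$. ∎

The lower bounds in C.2 and C.3 have order $nw$. The modification preserves edge distances and shifts all degree vectors by the same known amount. It therefore suffices to prove those bounds without requiring the MLE to exist.

### C.2 Proof of Theorem 3

For the upper bound, apply Proposition 1 to $\bar d$, with $y=z$ and $\lambda=\sqrt n/\epsilon$. Doob's inequality gives $\mathbb E\eta\le C\sqrt n/\epsilon$, and $\inf_{\mathcal M}L_{\bar d}=H(\bar d)$.

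For the lower bound, let $\delta=1/g$ for a large even constant $g$. Let $c_0>0$ be sufficiently small in terms of $g$. Put $\alpha=c_0/(\epsilon\sqrt n)$, rounded down to an integer if it is at least 1. Take $w=gJ$, where $J$ is the least odd positive integer for which $B\ge\alpha n$. Then $B\le2\alpha n$, $w\asymp n^{1/4}/\sqrt\epsilon$, and $\alpha=o(w)$. Split each block into $J$ consecutive groups of $g$ nodes.

Under the null hypothesis, $t=0$, and $r$ equals $(J+1)/2-j$ on the $j$th group of each block.

Under the alternative, draw independent $\xi_{kj}$ for $k\le N/2$ and $j\le J$. They are Bernoulli$(\alpha)$ if $\alpha<1$, and equal to $\alpha$ otherwise. Starting from the null degrees, subtract $\xi_{kj}$ on the $j$th groups of $P_k$ and $Q_{N+1-k}$. Add it on the $j$th groups of $Q_k$ and $P_{N+1-k}$.

The result is integral. It is nonincreasing, because the $\xi_{kj}$ differ by at most 1 and are $o(w)$. It equals $x(t,r)$ with $|r_i|\le J/2+1\le\delta w$ and
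$$t_k=t_{N-k}=g\sum_{l\le k}\sum_j\xi_{lj}\qquad(k\le N/2).$$
Here $\mathbb Et_k=\alpha wk$, $Nw\sim n/2$ and $\alpha n\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$,
$$t_{N/2}\le B\quad\text{and}\quad t_{\lfloor N/4\rfloor}\ge B/20 .$$
On this event the degrees are graphical and $\|t\|_2^2\ge NB^2/800$.

Each $\xi_{kj}$ affects its own $4g$ coordinates. A shift of $L_1$ norm $s$ changes the noise density by a factor of at most $e^{\epsilon s/2}$, for continuous or discrete noise. So, in both cases for $\alpha$, the likelihood ratio on these coordinates is within $C_g\alpha\epsilon$ of 1, where $C_g$ depends only on $g$. By independence, the two laws of $z$ have $\chi^2$ divergence at most
$$(1+C_g^2\alpha^2\epsilon^2)^n-1\le e^{C_g^2c_0^2}-1 .$$
For small $c_0$, their total variation distance is at most $1/2$, even after conditioning the alternative on the event above.

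Consider the test that compares $\|\hat t(\tilde\beta)\|_2^2$ with $NB^2/3200$. Under one of the hypotheses it errs with probability at least $1/4$. When it errs, $\|\hat t-t\|_2^2\ge NB^2/3200$. For small $\delta$, Lemma 4 then gives $D\ge cNB$. Since $D\ge0$ always, some graph has expected deficit at least $cNB\asymp nw\asymp n^{5/4}/\sqrt\epsilon$. ∎

### C.3 Proof of Theorem 2(a)

Let $K$ be a large constant integer. Put $\delta=K^{-3}$ and $b=B/K=w^2/K^4$. Take $w$ to be the largest multiple of $2K^4$ with $2\epsilon b\le\Lambda/2$, so that $w\asymp\sqrt{\Lambda/\epsilon}$.

Take the deepest complete binary tree with at most $N/2$ vertices. Its depth $h$ satisfies $2^h\ge N/8$, so $h\ge c\log n$. A depth-first traversal gives each tree vertex $I$ an entry time $k_I$ and an exit time $l_I$. These times are distinct elements of $\{1,\dots,N\}$.

Start with the graph in which $P$ is a clique and $P_k\times Q_l$ is complete for $k<l$ and $(w/2)$-regular for $k=l$. It has no other edges. For the non-root vertices $I$, draw independent $\omega_I\sim\text{Bernoulli}(1/h)$. When $\omega_I=1$, delete a fixed $(b/w)$-regular bipartite graph from $P_{k_I}\times Q_{l_I}$, and insert one into $P_{l_I}\times Q_{k_I}$. The resulting degree sequence is $x(t,0)$, where
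$$t=b\sum_I\omega_I1_{[k_I,l_I)} .$$
It is nonincreasing because $|t_k-t_{k-1}|\le b$.

Changing one $\omega_I$ changes $2b$ edges. It therefore changes output probabilities by a factor of at most $e^{2\epsilon b}\le\sqrt{\log n}\le h-1$. Let $\pi_I$ be the probability that $\omega_I=1$, given the output and all the other indicators. The prior odds are $1/(h-1)$, so $\pi_I\le1/2$. Consequently
$$\mathbb E\,\pi_I(1-\pi_I)\ge\frac1{2h}.\tag{7}$$

On a leaf $I$, put $X(I)=t_{k_I}/b$ and $\hat X(I)=\hat t_{k_I}/b$. Thus $X(I)$ is the sum of the indicators on the path to $I$. Give the leaves the uniform probability measure. For an internal vertex at depth $j$, let $\chi$ equal $2^{j/2}$ on the leaves of its left subtree, $-2^{j/2}$ on those of its right subtree, and zero elsewhere. These Haar functions are orthonormal.

If $I$ is the left child, then $\langle X,\chi\rangle$ equals $2^{-j/2-1}\omega_I$ plus a function of the other indicators. By (7) and Bessel's inequality,
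$$\mathbb E\|\hat X-X\|^2\ge\sum_{j=0}^{h-1}2^j\cdot\frac{2^{-j-2}}{2h}=\frac18 .$$

Each $t_k/b$ is binomial with mean at most 1. So the first two moments of $(t_k/b-K)_+$ are $O(e^{-K})$. For large $K$, the triangle inequality gives $\mathbb E\|\hat X-X\wedge K\|^2\ge1/16$. Hence $\mathbb E\|\hat t-t\wedge B\|_2^2\ge Nb^2/128$. Lemma 4 yields
$$\mathbb E\,D\ge Nb\Big(\frac1{512K}-\frac C{K^2}-Ce^{-K}\log K\Big).$$
For a large enough constant $K$, this is at least $cnw\asymp n\sqrt{\Lambda/\epsilon}$. ∎

### C.4 Proof of Theorem 2(b)

Fix $\beta$ and write $\mu=\mu(\beta)$. For $\|\eta\|_\infty\le1/2$, use $\log(1+s)\le s$, together with $e^s-1\le s+s^2$ for $|s|\le1$, to get
$$L_d(\beta)-L_d(\beta+\eta)\ge\langle d-\mu,\eta\rangle-2\sum_i\mu_i\eta_i^2 .$$
Taking $\eta_i=(d_i-\mu_i)/(4(d_i+\mu_i))$ gives
$$D(d,\beta)\ge\frac18\sum_i\frac{(d_i-\mu_i)^2}{d_i+\mu_i}.$$

Let $q=\lceil1/(4\epsilon)\rceil$, and fix a $q$-regular bipartite graph with $\lfloor n/2\rfloor$ nodes on each side. Independently for each left node $i$, delete all its edges with probability $1/2$, so that $d_i\in\{0,q\}$.

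Since $\epsilon q\le2$, any private guess of $d_i$ is wrong with probability at least $1/(1+e^2)$. Guess $d_i=q$ exactly when $\mu_i(\tilde\beta)\ge q/2$. A wrong guess makes the $i$th summand at least $q/6$. Hence $\mathbb E\,D(d,\tilde\beta)\ge cnq\ge cn/\epsilon$. ∎
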